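# Tight Makespan Bounds for Distance-Constrained Unlabeled Multi-Agent Pathfinding

Claude

*Autonomous unpublished manuscript*

## Abstract

In Distance-$r$ Independent Unlabeled Multi-Agent Pathfinding, $n$ interchangeable agents move on a graph $G=(V,E)$ of maximum degree $\Delta\ge2$, and any two stay more than $r$ apart. Suzuki, Tamura, and Okumura bound the optimal makespan by $\binom{|V|}{n}$. We determine how far this bound can be lowered. *(i)* For every $r\ge2$, every sufficiently large $\Delta$, and every even $n\ge80$, we construct arbitrarily large solvable instances that need $\Delta^{\Omega(rn)}|V|$ steps. *(ii)* For every $r\ge1$, every solvable instance has a plan with $\Delta^{O(rn)}|V|$ steps, and one can be found in $\Delta^{O(rn)}|V|^{O(1)}$ time. Neither result uses a complexity assumption. Our algorithm also establishes fixed-parameter tractability in $n+\Delta$ for each $r\ge2$, where the earlier compression rule turns out to be unsafe.

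## 1 Introduction

*Multi-Agent Pathfinding* (MAPF) asks for collision-free paths that bring a team of agents to its targets. When the agents are interchangeable, every instance on a connected graph is solvable within $n+|V|-1$ steps (Yu and LaValle 2012). Physical robots also need clearance, which Suzuki, Tamura, and Okumura (2026) model by keeping all pairwise distances above $r$. Feasibility of the resulting problem, $r$IUMAPF, is PSPACE-complete already for $r=1$ (Křišťan and Svoboda 2025).

Suzuki et al. give two guarantees for exact planning. Their integer linear program (ILP) needs a time bound, for which they use $\binom{|V|}{n}$. Their compression contracts distant parts of the graph and is stated to leave $\Delta^{O(rn)}n$ vertices, after which exhaustive search takes $\Delta^{O(rn^2)}$ time. The first guarantee allows a factor of $|V|$ for each agent. The second suggests that distant parts of the graph hardly matter.

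We show that the worst-case optimal makespan is
$$\Delta^{\Theta(rn)}\cdot|V|$$
for $r\ge2$, large $\Delta$, and even $n\ge80$. Our contributions are as follows.

*(i)* We lock agents into pairs and couple the pairs like the wheels of an odometer. This gives the lower bound (Theorem 1). The same gadget shows that the compression rule is unsafe for $r\ge2$, and that optimizing the makespan is W[1]-hard in $n$ at constant radius and degree.

*(ii)* We prove the matching upper bound for all $r\ge1$ and all graphs (Theorem 3). The time bound of the ILP thus drops from degree $n$ in $|V|$ to linear.

*(iii)* We decide feasibility and construct a plan in $\Delta^{O(rn)}|V|^{O(1)}$ time (Theorem 4), by a reduction to an orbit problem for triangular matrices. By *(i)*, the exponent is optimal up to a constant factor among algorithms that write out a plan step by step.

After the definitions and related work, we treat these three parts in turn. The appendix contains the proofs.

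## 2 Preliminaries

**Notation.** Let $G=(V,E)$ be a finite, simple, connected graph of maximum degree $\Delta\ge2$, and let $r\ge1$. We write $N_r[X]$ for the set of vertices within distance $r$ of $X$, and $N[v]$ for $N_1[\{v\}]$. Put
$$D=\max_{v\in V}|N_{r+2}[\{v\}]|.$$
Then $D=\Delta^{O(r)}$ in general, and $D=O(r^2)$ on induced grid graphs. A set is *independent* if its vertices have pairwise distance more than $r$.

**Problem Definition.** A *configuration* is an independent set of $n$ vertices. A *step* from a configuration $X$ to a configuration $X'$ is a bijection $\sigma:X\to X'$ with $\sigma(v)\in N[v]$ for all $v$. Given configurations $S$ and $T$, $r$IUMAPF asks for a *plan*, that is, a sequence of steps from $S$ to $T$. Its *makespan* is the number of steps. Steps are reversible. Since $r\ge1$, a vertex occupied both before and after a step keeps its agent.

**Clusters.** Two vertices are *close* if their distance is at most $r+2$. A *cluster* is a nonempty independent set of at most $n$ vertices that is connected under closeness. A cluster containing $v$ can be traversed by a sequence of $2n-1$ successively close vertices starting at $v$. Hence each vertex lies in at most $D^{2n-2}$ clusters.

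**Lanes.** In a step, the *lane* of an agent consists of its old and new vertex. Lanes are pairwise disjoint. Two agents are *linked* if their lanes are within distance $r$. Linked agents both move, and they are close before and after the step. A step can be executed one connected component of the link relation at a time.

## 3 Related work

**Compression.** Bartier, Bousquet, and Mouawad (2023) introduced *black holes*, vertices that hold any number of tokens, to show that Token Sliding is fixed-parameter tractable on bounded-degree graphs. Suzuki et al. adapt the method to simultaneous steps for $r=1$ and sketch an extension to larger $r$. Our counterexample concerns only that extension. For labeled MAPF, makespan optimization is W[1]-hard in the number of agents plus the degree (Fioravantes et al. 2024).

**Length of Plans.** Two sliding tokens always need only linearly many moves (Nived and Francis 2026). Without a degree bound, independent set reconfiguration can require polynomially many moves with an exponent that grows with the number of tokens (Bousquet et al. 2023). Our upper bound borrows the recursion by which Larman (1970) and Barnette (1974) bound the diameter of polytopes. Bringing robots into contact to remove degrees of freedom is also an established idea (Aronov et al. 1999). Our addition is a potential that keeps the loss at each level of the recursion constant.

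**Algebraic Methods.** On bounded-degree graphs, multiplicative quantities are determined by a small family of connected pieces, a principle used by Patel and Regts (2017). We combine it with operators inspired by gauge transformations (Goldman and Millson 1988). Our orbit algorithm follows Sims (1970) and Luks (1992), and we include a proof of the case we need.

## 4 Instances with Long Plans

**Track systems.** A *track system* consists of disjoint connected graphs $H_1,\dots,H_k$, called *tracks*, and a set of *conflicts*. Each track has at least two vertices and maximum degree at most 4. A conflict is a pair of vertices from different tracks, and we require the tracks and conflicts together to form a connected graph. The *conflict degree* is the largest number of conflicts at one vertex.

A *state* puts one pebble on each track and contains no conflict. In a *move*, each pebble stays or crosses an edge, and the result must be a state.

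For $r\ge2$, two agents can hold each other on a track, so the pair behaves as a pebble.

**Lemma 1.** *There is an absolute constant $\Delta_0$ such that the following holds for all $r\ge2$ and $\Delta\ge\Delta_0$. Consider a track system with $k$ tracks, $M$ vertices, and conflict degree at most $\Delta^{r/5}$. There is a connected graph $G$ of maximum degree at most $\Delta$ with $M\le|V|\le\Delta^rM$, and an injective map $x\mapsto X(x)$ from states to configurations of $2k$ agents, with this property: the configurations one step from $X(x)$ are exactly the $X(y)$ with $y$ one move from $x$. For fixed $r$ and $\Delta$, the construction takes polynomial time.*

Throughout, we take $\Delta_0$ large enough for the finitely many estimates that need it.

**The odometer.** Let every track be a long cycle. Conflicts can force each pebble to turn $\Delta^{\Omega(r)}$ times as fast as the preceding one. Half a turn of the first pebble then costs a very large number of full turns of the last.

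**Theorem 1.** *For all $r\ge2$, $\Delta\ge\Delta_0$, and even $n\ge80$, there are arbitrarily large solvable instances of maximum degree at most $\Delta$ in which every plan has makespan at least $\Delta^{rn/40}|V|$. One of them has $|V|\le n\Delta^{2r}$.*

The last sentence implies that no algorithm can write out plans step by step in $\Delta^{o(rn)}|V|^{O(1)}$ time.

**Limits of compression.** A black hole lets a locked pair separate, which is impossible in the original graph.

**Observation 1.** *For every $r\ge2$, the distance-$r$ version of Reduction rule 2 of Suzuki et al. turns some unsolvable instance with two agents into a solvable one.*

Lemma 1 also limits algorithms that only answer yes or no.

**Theorem 2.**

*(a) Suppose that for every $\varepsilon>0$ there are $r\ge2$ and $\Delta\ge\Delta_0$ for which feasibility at maximum degree $\Delta$ is decidable in $\Delta^{\varepsilon rn}|V|^{O(1)}$ time. Then every language decidable in linear space is decidable in $O(2^{\delta\nu})$ time for every $\delta>0$, where $\nu$ is the input length.*

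*(b) For every fixed $r\ge2$, deciding whether there is a plan of makespan at most a given $\tau$ is W[1]-hard in $n$ on graphs of maximum degree at most $\Delta_0$.*

By (b), the loss of optimality in the compression of Suzuki et al. is unavoidable for $r\ge2$, unless FPT = W[1].

## 5 Linear Time Bound for ILP

**Concept.** We treat the reachable configurations as a polytope whose facets are obtained by fixing one agent.

For $U\subseteq V$ and $1\le m\le n$, consider the graph whose nodes are the independent $m$-subsets of $U$ and whose edges are steps. Distances are still measured in $G$. A *region* is a connected component $\mathcal K$ of this graph.

A *facet* of $\mathcal K$ at $v$ is a component of the subgraph induced by the configurations containing $v$. If $m\ge2$, deleting $v$ turns a facet into a region with $m-1$ agents in $U\setminus N_r[\{v\}]$, and we use both views.

Two facets are *adjacent* if they share a configuration, or if they contain two configurations that are one step apart and are both clusters. The facets of a region are connected under adjacency. Indeed, execute each step one link component at a time. Each resulting step either leaves some agent in place or joins two clusters.

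**Algorithm.** The procedure $\mathsf{Route}(\mathcal K,X,X')$ returns a list of configurations leading from $X$ to $X'$.

1. If $m=1$, return a shortest path.
2. Otherwise, find a shortest sequence $F_1,\dots,F_\ell$ of successively adjacent facets with $X\in F_1$ and $X'\in F_\ell$.
3. Choose configurations that witness the adjacencies, call $\mathsf{Route}$ within each $F_a$, and concatenate the lists.

**Theoretical analysis.** Name the agents in one configuration of $\mathcal K$, and let $\hat{\mathcal K}$ be the set of labeled configurations reachable from it within $U$. A different choice only renames the agents. Let $Y_{\mathcal K}(Q)$ be the set of agents that are close to a vertex of $Q$ in some member of $\hat{\mathcal K}$.

A *core* of $\mathcal K$ is a cluster $Q$ that is contained in a configuration of $\mathcal K$ and satisfies $|Y_{\mathcal K}(Q)|=|Q|$. In other words, a core has collected every agent that can ever approach it. Define
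$$\mu(\mathcal K)=\sum_{Q\text{ a core of }\mathcal K}|Q|\cdot32^{|Q|}.$$

**Lemma 2.** *The facets chosen by $\mathsf{Route}$, viewed as regions, satisfy $\sum_{a=1}^{\ell}\mu(F_a)\le6\mu(\mathcal K)$.*

**Theorem 3.** *For every $r\ge1$, every solvable instance has a plan of makespan less than $(14D)^{2n}|V|=\Delta^{O(rn)}|V|$.*

## 6 Group-Based Algorithm

**Concept.** A step is available in some configurations and blocked in others. We replace steps by linear operators that are always applicable, so that they generate a group. The group may create superpositions of configurations, but a parity invariant prevents wrong answers.

Let $\mathcal I$ be the family of independent sets of size at most $n$, including $\emptyset$. We represent a configuration $X$ by the function $e_X:\mathcal I\to\mathbb F_2$ with $e_X(P)=1$ exactly when $P\subseteq X$.

A *switch* is a triple $s=(A,B,W)$, where $A\ne B$ are clusters one step apart and
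$$N_r[A\cup B]\subseteq W\subseteq N_{r+2}[A]\cap N_{r+2}[B],\qquad |W\setminus N_r[A\cup B]|\le n.$$
It acts on functions $\phi:\mathcal I\to\mathbb F_2$ by
$$(s\phi)(P)=\begin{cases}\phi(P)+\phi(P\setminus W)&\text{if }P\cap W\in\{A,B\},\\ \phi(P)&\text{otherwise.}\end{cases}$$
Each switch is a linear involution. Let $\Gamma$ be the group they generate.

**Lemma 3.** *There is a plan from $S$ to $T$ if and only if $e_T=g\,e_S$ for some $g\in\Gamma$.*

These vectors have up to $|V|^{\Theta(n)}$ coordinates, but few of them are needed. Let $\mathcal C$ be the family of all subsets of clusters, so $|\mathcal C|\le2^nD^{2n-2}|V|$.

**Lemma 4.** *If $g\in\Gamma$ and $g\,e_S$ agrees with $e_T$ on $\mathcal C$, then $g\,e_S=e_T$.*

**Algorithm.** The family $\mathcal C$ is closed under subsets. Ordering it by size, each switch therefore acts on $\mathbb F_2^{\mathcal C}$ as a lower triangular matrix with unit diagonal. We list these matrices and apply the following lemma.

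**Lemma 5.** *Given lower triangular matrices over $\mathbb F_2$ with unit diagonal, and vectors $a$ and $b$, one can decide in polynomial time whether some element of the generated group maps $a$ to $b$.*

This decides feasibility, and the same test lets us carry out $\mathsf{Route}$.

**Theorem 4.** *For every $r\ge1$, a deterministic algorithm running in $D^{O(n)}|V|^{O(1)}=\Delta^{O(rn)}|V|^{O(1)}$ time either reports that no plan exists or outputs a plan of makespan less than $(14D)^{2n}|V|$.*

The time is polynomial when $|V|\ge D^n$, so only instances with fewer than $\Delta^{O(rn)}$ vertices remain. This recovers the size bound stated by Suzuki et al., despite Observation 1. On induced grid graphs, the running time is $(r+1)^{O(n)}|V|^{O(1)}$.

## 7 Conclusion

For $r\ge2$, large degree, and a large even number of agents, the time bound of $r$IUMAPF can be lowered to $\Delta^{\Theta(rn)}|V|$ and no further. The same exponent suffices to compute a plan. We have not optimized its constant, and we do not claim that the algorithm is practical. Our lower bounds do not cover $r=1$, small degrees, or grid maps. In particular, we leave open whether an odometer fits into a grid.

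# Appendix

## A Omitted Discussions in Section 4

**Proof of Lemma 1.** Take two copies of every track. The two copies $p^+,p^-$ of a vertex $p$ are *terminals*. Call the following pairs *wired*:

- $\{p^+,q^+\}$ for each conflict $\{p,q\}$;
- $\{p^+,q^-\}$ whenever $p\ne q$ are at distance at most 2 in a track.

A terminal lies in at most $w=\Delta^{r/5}+16$ wired pairs. We add further vertices so that two properties hold.

**(P1)** Two distinct terminals are within distance $r$ exactly when they are wired, or lie in the same copy of a track at distance at most $r$ there.

**(P2)** Every nonterminal neighbor of $p^+$ is within distance $r$ of every vertex of $N[p^-]$, and likewise with the signs exchanged.

*Case $r=2$.* For each wired pair, add a new vertex adjacent to its two terminals. For each $p$, make the new vertices adjacent to $p^+$ or $p^-$ a clique. The maximum degree is at most $4w\le\Delta$, and (P1) is immediate.

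Let $u$ be a new neighbor of $p^+$. It is equal or adjacent to each new neighbor of $p^-$. At least one such neighbor exists, so $u$ is within distance 2 of $p^-$. For each track neighbor $q$ of $p$, the vertex $u$ is equal or adjacent to the new vertex of $\{p^+,q^-\}$, so it is within distance 2 of $q^-$. The other sign is symmetric, and (P2) follows.

*Case $r\ge3$.* Put $h=\lfloor(r-1)/2\rfloor\ge r/4$. Attach to each terminal $t$ a new neighbor $\hat t$, and make $\hat t$ the root of a complete $(\Delta-2)$-ary tree of depth $h-1$.

For each wired pair, join a leaf of one tree to a leaf of the other by a *wire*, a path of length $r-2h\in\{1,2\}$. Use at most $\Delta-2$ wires per leaf, which is possible since $(\Delta-2)^h\ge w$. Finally, join $\hat p^+$ to $\hat p^-$ by a *partner path* of length $r-1$. The maximum degree is at most $\Delta$.

Consider a path between two terminals whose interior is nonempty and has no terminal. If it uses a partner path, its length is at least $r+1$. Otherwise it descends a tree, uses at least one wire, and ascends a tree. Its length is then at least $2h+(r-2h)=r$, with equality only if its ends are wired. This gives (P1).

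The only nonterminal neighbor of $p^+$ is $\hat p^+$. It is within distance $r-1$ of $\hat p^-$ and within distance $r$ of $p^-$. For every track neighbor $q$ of $p$, a wire puts it within distance $r-1$ of $q^-$. This gives (P2).

In both cases, $G$ is connected and has at most $\Delta^r$ vertices per track vertex. Put $X(x)=\{x_i^+,x_i^-:1\le i\le k\}$. By (P1), this set is independent exactly when $x$ contains no conflict.

Consider a step from $X(x)$. By (P2), every agent remains on a terminal. The two agents of track $i$ therefore reach $q^+$ and $q'^-$, where $q$ and $q'$ are equal or adjacent to $x_i$. If $q\ne q'$, these terminals are wired, which is impossible. Hence the step is the image of a move. Conversely, every move gives a step. ∎

**Proof of Theorem 1.** Put $k=n/2\ge40$ and $\beta=\lfloor\Delta^{r/5}/8\rfloor\ge\Delta^{r/10}$. Choose any $\lambda\ge4\beta+1$ with $\lambda\equiv1\pmod\beta$. Each of the $k$ tracks is the cycle $\mathbb Z_\lambda$. Vertex $p$ of track $i$ conflicts with vertex $q$ of track $i+1$ when $q-\beta p$ is congruent modulo $\lambda$ to an integer in
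$$[-\beta-1,-1]\cup[\beta,2\beta].$$
Since $\beta$ is invertible modulo $\lambda$, the conflict degree is at most $4\beta+4\le\Delta^{r/5}$.

For an integer $t\ge0$, define
$$x_i(t)=\lfloor t/\beta^{k-i}\rfloor\bmod\lambda.$$
Each difference $x_{i+1}(t)-\beta x_i(t)$ is congruent to an integer in $[0,\beta-1]$. As $\lambda\ge3\beta+2$, $x(t)$ is a state, and $x(t+1)$ is one move away. Thus $x(t^*)$ is reachable from $x(0)$, where $t^*=\beta^{k-1}\lfloor\lambda/2\rfloor$. We use these two states as start and target.

Take any sequence of moves between them. Let $z_i\in\mathbb Z$ be the net number of edges that pebble $i$ has crossed in the positive direction. The integer $z_{i+1}-\beta z_i$ starts at 0 and changes by at most $\beta+1$ per move. It cannot jump over a forbidden interval, so it stays in $[0,\beta-1]$. Consequently
$$z_1=\lfloor z_k/\beta^{k-1}\rfloor$$
at all times. At the end, $z_1\equiv\lfloor\lambda/2\rfloor\pmod\lambda$, so $|z_1|\ge\lfloor\lambda/2\rfloor$. The number of moves is therefore at least
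$$|z_k|\ge\beta^{k-1}(\lfloor\lambda/2\rfloor-1)\ge\beta^{k-1}\lambda/4.$$

Apply Lemma 1. As $|V|\le\Delta^rk\lambda$, the ratio of the makespan to $|V|$ is at least
$$\frac{\Delta^{r(k-11)/10}}{4k}\ge\Delta^{rk/20}=\Delta^{rn/40}.$$
The instances grow with $\lambda$, and $\lambda=4\beta+1$ gives $|V|\le n\Delta^{2r}$. ∎

**Proof of Observation 1.** The rule takes a component of the graph outside the neighborhood of $S\cup T$. If it contains a vertex at distance at least $(r+1)(n+2)-1$ from $S\cup T$, the rule contracts it to a black hole. Agents in a black hole are unconstrained, and distances between other agents are measured outside black holes.

Apply Lemma 1 to a single track, the path $1,\dots,\lambda$. Put $S=\{1^+,1^-\}$ and $T=\{1^+,(r+2)^+\}$. Both are configurations by (P1). There is no plan, since $T$ is not the image of a state.

Only nearby positions are wired, so distances between terminals grow linearly with the difference of their positions. For large $\lambda$, the terminals at the last $r+2$ positions thus lie in one component that the rule contracts. From $S$, the agents reach that component side by side. From $T$, they reach it in single file along the positive copy. Both sequences remain valid under contraction, and both end with the two agents in the black hole. The first followed by the reverse of the second solves the reduced instance. ∎

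**Proof of Theorem 2(a).** Using one universal machine, we may describe a linear-space computation as the iteration of a map $f$ on strings of $O(\nu)$ bits. Each bit of $f(z)$ depends only on a surrounding window of $z$, whose length is an absolute constant. The input is accepted exactly when the iteration leads from a known string $z_0$ to a known fixed point $z^*$.

Acceptance is equivalent to connectivity of $z_0$ and $z^*$ in the undirected graph with edges $\{z,f(z)\}$, because both ends of an edge reach $z^*$ or neither does. This observation is due to Lewis and Papadimitriou (1982).

Let $g$ be the largest integer with $8\cdot4^g\le\Delta^{r/5}$. Then $g\ge(r\log_2\Delta)/20$, and $g$ exceeds the window length. After padding, cut the strings into $k\ge2$ blocks of $g$ bits.

Each block gets a track. Its vertices are the pairs $(s,s')$ of binary strings in which one string has length $g$ and the other has length at most $g$. An edge appends one bit to one string. We identify $(s,\epsilon)$ with $(\epsilon,s)$, where $\epsilon$ is the empty string. The *level* of $(s,s')$ is $g-|s|+|s'|$ modulo $2g$. A track has maximum degree 4 and at most $4\cdot4^g$ vertices.

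Vertices of consecutive tracks conflict if their levels differ. They also conflict if both have level $g$ and the second strings disagree with the rule of $f$ applied to the first strings, at a bit whose window lies within these two blocks. The conflict degree is at most $8\cdot4^g$.

All pebbles of a state have the same level. States of level 0 are strings $z$, and states of level $g$ are exactly the pairs $(z,f(z))$. The first string is preserved between levels 0 and $g$, and the second between levels $g$ and $2g$. Hence two states of level 0 are connected exactly when their strings are connected by edges $\{z,f(z)\}$.

Lemma 1 gives an equivalent instance with $n=O(\nu/(r\log\Delta))+O(1)$ agents and, for fixed $r$ and $\Delta$, with $O(\nu)$ vertices. The assumed algorithm runs in $2^{O(\varepsilon\nu)}\nu^{O(1)}$ time, where the constant in $O(\varepsilon\nu)$ depends only on the language. ∎

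**Proof of Theorem 2(b).** We reduce from the W[1]-hard problem of finding a clique of size $k\ge2$ in a graph $H$. Pad $H$ with isolated vertices so that it has $2^g$ vertices.

Track $i$ consists of two complete binary trees of depth $g$, with leaves named by the vertices of $H$. The two leaves named $u$ are joined by a path $R_{i,u}$. All these paths have the same length $\lambda$. Their interior positions are indexed by the quadruples $(i,j,u,u')$ in which $i<j$ and $u,u'$ are equal or nonadjacent. At that position, the vertices of $R_{i,u}$ and $R_{j,u'}$ conflict. The conflict degree is 1.

Every pebble must travel from one root to the other within $\tau=2g+\lambda$ moves. It must therefore follow a single path $R_{i,u_i}$ without waiting. No conflict occurs exactly when $u_1,\dots,u_k$ form a clique. Lemma 1 preserves the number of steps and uses $n=2k$ agents. ∎

## B Omitted Discussions in Section 5

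We begin with a consequence of the definition of a core $Q$ of a region $\mathcal K$. In each member of $\hat{\mathcal K}$ containing $Q$, the agents on $Q$ are exactly $Y_{\mathcal K}(Q)$. No other agent is ever close to $Q$. This gives the following.

**Observation 2.** *Starting from a member of $\hat{\mathcal K}$ that contains a core $Q$, the agents outside $Q$ can follow any walk in $\hat{\mathcal K}$ while $Q$ stays occupied. In particular, for each $v\in Q$, all configurations of $\mathcal K$ containing $Q$ lie in one facet at $v$.*

**Proof of Lemma 2.** We grow each core of $F_a$ into a core of $\mathcal K$, and then bound how many cores give the same result.

*Growing a core.* Fix $a$, and write $F$ for $F_a$ viewed as a region with $m-1$ agents. Name the agents in one configuration $Z$ of the facet $F_a$. This defines both $\hat F$ and $\hat{\mathcal K}$. Fix a closed walk from $Z$ through all of $\hat{\mathcal K}$, and let $\pi$ be this walk repeated $m$ times.

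Let $Q$ be a core of $F$, and put $Y=Y_F(Q)$. By Observation 2 applied to $F$, the facet $F_a$ contains a configuration in which $Y$ occupies $Q$ and every other agent has its position in $Z$.

Start there, declare the agents of $Y$ *stopped*, and let the others follow $\pi$. At the start and after each step, repeatedly stop any agent that is close to a stopped agent. Before each step, moving agents are at distance at least $r+3$ from stopped ones. All sets obtained are therefore independent and belong to $\mathcal K$. Let $Y^*$ be the agents stopped at the end, and let $Q^*$ be their vertices.

The set $Q^*$ is a cluster containing $Q$. At most $m-1$ further agents can be stopped, so during some repetition of the closed walk none is. In that repetition, the moving agents take all their positions in $\hat{\mathcal K}$ without coming close to the stopped ones. The stopped set is then already final, and $Y_{\mathcal K}(Q^*)\subseteq Y^*$.

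Since $Q^*$ is contained in a configuration, $|Y_{\mathcal K}(Q^*)|\ge|Q^*|=|Y^*|$. Hence $Q^*$ is a core of $\mathcal K$, and $Y^*=Y_{\mathcal K}(Q^*)$. In particular, $a$ and $Q^*$ determine $Y^*$.

*At most three values of $a$.* Fix a core $Q^*$ of $\mathcal K$ and $v\in Q^*$. By Observation 2, one facet $F^*$ at $v$ contains all configurations that contain $Q^*$. Suppose that a core $Q\ni v$ of $F_a$ grows into $Q^*$. The process keeps $v$ occupied, so its starting configuration lies in both $F_a$ and $F^*$.

If $F^*$ shared configurations with $F_a$ and $F_b$ for $b\ge a+3$, we could replace $F_{a+1},\dots,F_{b-1}$ by $F^*$ and shorten the sequence. So at most three values of $a$ occur for the pair $(v,Q^*)$.

*Few cores for each $a$.* Fix $a$, $v$, $Q^*$, and $j\ge0$. We claim that at most $16^j$ cores $Q\ni v$ of $F$ with $|Q^*\setminus Q|=j$ grow into $Q^*$. We identify such a $Q$ by at most $4j$ yes-or-no questions.

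Form a bipartite graph between $Y^*$ and $Q^*$. An agent of $F$ is joined to a vertex if it occupies that vertex in some member of $\hat F$. The agent fixed by the facet gets no edges. Fix a maximum matching $\rho$ of this graph; it does not depend on $Q$. Since $Y$ can be matched to $Q$, at most $j$ agents of $Y^*$ are unmatched.

Call the agents in $Y^*\setminus Y$ and the vertices in $Q^*\setminus Q$ *late*. There are $j$ of each, and every late agent stops on its own late vertex. A *border* vertex is a late vertex close to $Q$. If a late agent $b$ is matched, then $\rho(b)$ is not close to $Q$, because $b\notin Y_F(Q)$. Thus $\rho(b)$ is late and is not a border vertex.

Ask the following questions, in any fixed order, until none remains.

1. For each unmatched agent of $Y^*$, ask whether it is late. Ask the same of the $\rho$-partner, if any, of each vertex found to be late.
2. For each agent found to be late, go through the vertices of $Q^*$ in the order in which it visits them in $\pi$. Skip those already found to be late, and ask of each other one whether it is late. End this scan at the first no.

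There are at most $2j$ questions of the first kind. Those of the second kind receive at most $j$ answers yes and at most $j$ answers no. A late agent cannot visit $Q$ before it stops, so once the agent is found, its stopping vertex is found too.

We show that every border vertex $u_0$ is found. Given a late vertex $u_i$, let $b_i$ be the agent that stops there. If $b_i$ is matched, put $u_{i+1}=\rho(b_i)$. The map $u_i\mapsto u_{i+1}$ is injective and never returns to the border vertex $u_0$. The sequence therefore ends at an unmatched agent $b_t$. The questions find $b_t$, then $u_t$, then $b_{t-1}$, and so on down to $u_0$.

Delete the found vertices from $Q^*$. They include all border vertices and no vertex of $Q$. Hence $Q$ is the maximal cluster containing $v$ in what remains. The answers determine $Q$, which proves the claim.

*Summation.* The potential $\mu$ is the sum of $32^{|Q|}$ over pairs $(v,Q)$ with $Q$ a core and $v\in Q$. Thus
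$$\sum_a\mu(F_a)\le3\sum_{(v,Q^*)}\ \sum_{j\ge0}16^j\,32^{|Q^*|-j}=6\mu(\mathcal K).\qquad∎$$

**Proof of Theorem 3.** We show by induction that $\mathsf{Route}$ returns a list of at most $6^{m-1}\mu(\mathcal K)$ configurations, counted with repetition.

For $m=1$, every vertex of $\mathcal K$ is a core, so the bound holds. For $m\ge2$, the list has length at most
$$\sum_a6^{m-2}\mu(F_a)\le6^{m-1}\mu(\mathcal K)$$
by Lemma 2.

Each vertex lies in at most $D^{2n-2}$ clusters, so $\mu(\mathcal K)\le32^nD^{2n-2}|V|$. For the region containing $S$ and $T$, the length is less than $192^nD^{2n}|V|<(14D)^{2n}|V|$. ∎

## C Omitted Discussions in Section 6

**Proof of Lemma 3.** *From the group to a plan.* Let $\mathcal K$ be the set of configurations reachable from $S$. We claim that every switch $s=(A,B,W)$ preserves $\sum_{P\in\mathcal K}\phi(P)$.

The configurations that $s$ can affect come in pairs $Z\cup A$ and $Z\cup B$, with $Z\cap W=\emptyset$. If one of these sets is a configuration, so is the other, because $W\supseteq N_r[A\cup B]$. They are one step apart, so both or neither lie in $\mathcal K$. Both values change by $\phi(Z)$, and the changes cancel in $\mathbb F_2$.

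The sum equals 1 for $e_S$. For $e_T$, it equals 1 exactly when $T\in\mathcal K$. Thus $e_T=g\,e_S$ implies that a plan exists.

*From a plan to the group.* It suffices to treat one step from $X$ to $X'$. Let $J$ be a nonempty set of moving agents that is connected under the link relation. Let $A_J$ and $B_J$ be its old and new vertices. Let $W_J$ be the union of $N_r[A_J\cup B_J]$ and the lanes of all agents linked to a member of $J$.

The sets $A_J$ and $B_J$ are distinct clusters. Each added lane contributes at most one vertex outside $N_r[A_J\cup B_J]$, and all of $W_J$ is within distance $r+1$ of $A_J\cup B_J$. Hence $s_J=(A_J,B_J,W_J)$ is a switch. We show that applying each $s_J$ once turns $e_X$ into $e_{X'}$.

Let $\mathcal F$ be a family of such sets $J$, and let $Y$ be any set of agents. Split $Y$ into the components of the link relation restricted to $Y$. Put the components belonging to $\mathcal F$ on their new vertices and the others on their old vertices. Call the resulting set $P_{\mathcal F}(Y)$. It is independent, because agents in different components are not linked. It determines $Y$, because lanes are disjoint.

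Let $\phi_{\mathcal F}$ be the indicator function of the family of all sets $P_{\mathcal F}(Y)$. Then $\phi_\emptyset=e_X$, and $\phi_{\mathcal F}=e_{X'}$ when $\mathcal F$ contains every $J$.

Suppose $J\notin\mathcal F$. The set $P_{\mathcal F}(Y)$ avoids $W_J$ exactly when no agent of $Y$ belongs to $J$ or is linked to a member of $J$. For precisely these $Y$, the switch $s_J$ flips the values at
$$P_{\mathcal F}(Y)\cup A_J=P_{\mathcal F}(Y\cup J)\quad\text{and}\quad P_{\mathcal F}(Y)\cup B_J=P_{\mathcal F\cup\{J\}}(Y\cup J).$$
These sets $Y\cup J$ are exactly the agent sets having $J$ as a component. For every other agent set, $P_{\mathcal F}$ and $P_{\mathcal F\cup\{J\}}$ agree. Therefore $s_J\phi_{\mathcal F}=\phi_{\mathcal F\cup\{J\}}$, and induction completes the proof. ∎

**Proof of Lemma 4.** Call $\phi$ *multiplicative* if $\phi(P)=\prod_i\phi(P_i)$ for every $P\in\mathcal I$, where $P_1,P_2,\dots$ are the maximal clusters of $P$ and an empty product is 1. Every $e_X$ is multiplicative. Two multiplicative functions that agree on $\mathcal C$ are equal. It therefore suffices to show that a switch $s=(A,B,W)$ preserves multiplicativity.

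Say that a set *triggers* $s$ if it meets $W$ in exactly $A$ or exactly $B$. If neither $P$ nor any $P_i$ triggers $s$, none of their values changes.

Otherwise $P$ contains $A$ or $B$. That cluster lies within one maximal cluster, say $P_1$. Every vertex of $W$ is close to a vertex of $A$ and to a vertex of $B$, so the other $P_i$ avoid $W$. Thus $P$ and $P_1$ both trigger $s$, and no other $P_i$ does. The maximal clusters of $P\setminus W$ are those of $P_1\setminus W$ together with $P_2,P_3,\dots$. Hence
$$(s\phi)(P)=\bigl(\phi(P_1)+\phi(P_1\setminus W)\bigr)\prod_{i\ge2}\phi(P_i)=\prod_i(s\phi)(P_i).\qquad∎$$

**Proof of Lemma 5.** Let $M$ be the dimension. Let $\Gamma_j$ be the subgroup of elements $g$ for which $gb$ agrees with $b$ in the first $j$ coordinates.

At stage $j=1,\dots,M$, we have generators of $\Gamma_{j-1}$, and $a$ has been replaced by a vector of its orbit that agrees with $b$ in the first $j-1$ coordinates. On $\Gamma_{j-1}$, the map
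$$\chi(g)=\sum_{i<j}g_{ji}b_i$$
is a homomorphism to $\mathbb F_2$ with kernel $\Gamma_j$, and $(ga)_j=a_j+\chi(g)$.

Suppose $a_j\ne b_j$. By triangularity, any $g$ with $ga=b$ lies in $\Gamma_{j-1}$ and has $\chi(g)=1$. If no generator has $\chi=1$, answer no. Otherwise apply such a generator to $a$. If all stages succeed, answer yes.

It remains to obtain generators of $\Gamma_j$. If $\chi$ vanishes, keep the old ones. Otherwise fix a generator $t$ with $\chi(t)=1$. By Schreier's lemma, $\Gamma_j$ is generated by $g$ and $tgt^{-1}$ for the generators with $\chi(g)=0$, together with $gt^{-1}$ and $tg$ for those with $\chi(g)=1$.

To keep the list short, order the positions below the diagonal by increasing distance from it. The *leading position* of a nonidentity matrix is its first nonzero position in this order. If two generators $g,h$ have the same leading position, replace $h$ by $gh$. This preserves the generated group. Since
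$$gh-I=(g-I)+(h-I)+(g-I)(h-I),$$
and the last term is supported farther from the diagonal, $gh$ is the identity or has a later leading position. After polynomially many replacements, at most $M^2$ nonidentity generators remain. ∎

**Proof of Theorem 4.** *Deciding feasibility.* A switch is given by one of at most $D^{2n-2}|V|$ clusters $A$, one of at most $D^n$ sets $B$, and at most $n$ additional vertices from $N_{r+2}[A]$. The last choice has at most $\sum_{i\le n}\binom{nD}{i}\le(3D)^n$ possibilities. So we can list all switches and their matrices on $\mathcal C$ in $D^{O(n)}|V|^{O(1)}$ time.

By Lemmas 3 and 4, a plan exists exactly when the group generated by these matrices maps the restriction of $e_S$ to that of $e_T$. Lemma 5 decides this.

The same proofs apply to $m\le n$ agents confined to a set $U$, once all independent sets are taken within $U$. We can therefore test whether two configurations lie in a common region, or in a common facet at a given vertex.

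*Constructing a plan.* Consider a call $\mathsf{Route}(\mathcal K,X,X')$. Call a configuration *simple* if it is the union of a subset of $X$ and at most two clusters. There are $D^{O(n)}|V|^2$ simple configurations.

Suppose that facets at $v$ and $v'$ share a configuration $Z$, where possibly $v=v'$. Stop the agents at $v$ and $v'$. Let the others follow a walk in $\mathcal K$ from $Z$ to $X$, stopping each as soon as it is close to a stopped agent, as in Lemma 2. The final configuration is simple and lies in both facets.

Hence every facet contains a simple configuration, and so does every nonempty intersection of two facets. Configurations that are clusters are simple as well, so every adjacency has simple witnesses. Running our tests on the simple configurations and on $X'$ yields all facets of $\mathcal K$, their adjacencies, and the witnesses. Breadth-first search then finds $F_1,\dots,F_\ell$.

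The recursion has depth at most $n$. Each of its leaves contributes at least one entry to the final list, so by the proof of Theorem 3 there are fewer than $(14D)^{2n}|V|$ leaves. The total time is $D^{O(n)}|V|^{O(1)}$. ∎
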